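# Slow Pairs in Biased Dueling Bandits: Tight Regret Bounds for Pair-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In the biased dueling bandit of Yi, Kang and Li (2024), a comparison is reported only if the first arm wins, and only after a random delay. They analyze a single delay distribution and note that the delay may also depend on the pair. We determine, up to logarithmic factors, how good regret bounds can be in that case.

Let $\tau_{ij}$ be the probability that the pair $(i,j)$ responds within a fixed window, and let $\kappa$ be the ratio of the largest to the smallest such probability. With Condorcet winner $c$ and gaps $\Delta_j$, the natural target for the regret is $\sum_{j\ne c}1/(\tau_{cj}\Delta_j)$. We prove that it is unattainable: in the worst case every algorithm loses a factor of order $\min\{K,\kappa^{1/3}\}$, where $K$ is the number of arms. We give an algorithm that loses no more. For every family of delay distributions, we also characterize the worst-case regrets that can be guaranteed simultaneously for the different possible winners. They are those for which an explicit symmetric matrix is substochastic.

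## 1 Introduction

A dueling bandit learns from comparisons between two options. In recommendation and advertising the result arrives late, and a user who keeps the default option sends no signal. Yi, Kang and Li (2024) model this as a *biased* dueling bandit, in which a pending comparison looks like a win for the second arm.

For a common delay distribution with distribution function $\tau$, they prove three bounds. RUCB-Delay has a regret bound with leading term $\sum_j \log T/(\tau(1)^2\Delta_j^2)$. The round-robin method MRR-DB-Delay has regret $O(K\sum_j\log T/\Delta_j+K^2\,\mathbb E[D])$. When feedback is discarded after $M$ steps, the worst-case regret is $\Omega(\sqrt{KT/\tau(M)})$, and they ask whether this is tight. A footnote in their Section 2 observes that users hesitate longer over some pairs, and says that the analysis extends to pair-dependent delays.

We ask how far such bounds can be improved in that setting. Without delay, the regret $O(\sum_j\log T/\Delta_j)$ is attainable (Saha and Gaillard, 2022). It involves only the winner's own pairs, so finding the winner costs no more than checking it against each rival. One would expect delays to reweight each term by the response rate of its pair. That expectation fails by a polynomial factor. Our contributions are as follows.

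- We prove that the reweighted bound must be exceeded by a factor $\Omega(\min\{K,\kappa^{1/3}\})$, even when the delay distributions are known (Theorem 1). For $\kappa\ge K^3$, the factor $K$ paid by round-robin methods is therefore necessary.
- We give an algorithm that attains this factor up to logarithms, so the exponent $1/3$ is exact (Theorem 10).
- For arbitrary pair-dependent delay distributions, we determine the Pareto frontier of worst-case regret up to logarithms (Theorems 3 and 7).
- We deduce the minimax regret for every such family, which includes the tightness question above as a special case (Corollary 8).

### 1.1 Related Work

Condorcet dueling bandits without delay were studied by Zoghi et al. (2014) and Komiyama et al. (2015). Saha and Gaillard (2022) obtained $O(\sum_j\log T/\Delta_j)$ and $O(\sqrt{KT})$ through a reduction to ordinary bandits, and noted that the reduction also transfers guarantees for delay-robust adversarial bandits. Wang et al. (2026) and Oh (2026) treat delays in contextual dueling bandits with a utility model. We know of no published lower bound for Condorcet dueling bandits that exploits differences between the delays of different pairs.

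Delayed conversions in ordinary bandits go back to Vernade et al. (2017). Action-dependent delays are studied by Manegueu et al. (2020), Lancewicki et al. (2021) and Schlisselberg et al. (2026). In the bound of Lancewicki et al., each arm is charged according to its own response rate and that of the best arm, with no further factor. Theorem 1 shows that dueling bandits behave differently.

The closest earlier result to our frontier is due to Lattimore (2015). For ordinary bandits without delay, he showed that worst-case regrets $B_1,\dots,B_K$ are attainable essentially when $B_j\gtrsim\min\{T,\sum_{i\ne j}T/B_i\}$ for every $j$. We take the question from that paper, and Lemma 2 adapts its change-of-measure argument.

A low response rate acts as a price on a comparison. Maximum finding with priced comparisons has a linear competitive ratio against the cheapest certificate (Charikar et al., 2002; Gupta and Kumar, 2001). Our benchmark is more generous, because it pays for all of the winner's pairs. With exact comparisons it is matched by always comparing the cheapest pair of survivors, so those lower bounds do not yield ours. Gharat et al. (2026) study winner identification with additive per-arm costs.

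### 1.2 Organization

Section 2 defines the problem and Section 3 states the lower bounds. Sections 4 and 5 give the matching algorithms for worst-case and gap-dependent regret. Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Problem Setting

There are $K\ge2$ arms and a known horizon $T$. Arm $i$ beats arm $j$ with unknown probability $\mu_{ij}=1-\mu_{ji}$. There is a Condorcet winner $c$, meaning that $\Delta_j=\mu_{cj}-\frac12>0$ for all $j\neq c$. We put $\Delta_c=0$.

Each pair has a delay distribution on $\{1,2,\dots\}\cup\{\infty\}$, with distribution function $\tau_{ij}=\tau_{ji}$. We call this family the *delay profile* and assume that it is known. Time step $s$ proceeds as follows.

1. The player selects an ordered pair $(u_s,v_s)$, possibly with $u_s=v_s$.
2. An outcome $X_s\sim\mathrm{Bernoulli}(\mu_{u_sv_s})$ and a delay $D_s\sim\tau_{u_sv_s}$ are drawn independently.
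3. Before each later step $t$, the player sees $Y_{s,t}=X_s\mathbb I(D_s\le t-s)$. A value of $1$ is a *conversion*.

The regret is $\mathcal R(T)=\sum_{s\le T}(\Delta_{u_s}+\Delta_{v_s})/2$.

Given a window $M\ge1$ with all $\tau_{ij}(M)>0$, define
$$a_{ij}=\frac1{\tau_{ij}(M)},\qquad \kappa=\frac{\max_{i\ne j}a_{ij}}{\min_{i\ne j}a_{ij}},\qquad H=\sum_{j\ne c}\frac{a_{cj}}{\Delta_j}.$$
Up to logarithms and waiting time, $H$ is the regret of checking the winner directly against every other arm.

We write $\ell=\log_2(2KT)$ and $x\vee y=\max\{x,y\}$. The letter $C$ denotes absolute constants.

## 3 Lower Bounds: Pair-Dependent Delays

### 3.1 Gap-Dependent Regret

Call arm $1$ the *hub* and the other arms *leaves*. In the *star profile*, a pair containing the hub has delay $1$ with probability $1/\kappa$ and delay $T+1$ otherwise. Every other pair has delay $1$. The value of $H$ is then the same for all windows $M\le T$.

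**Theorem 1.** *Let $K\ge3$, $\kappa\ge1$, $T\ge K^2\kappa$ and $\rho\ge1$. Suppose that, under the star profile, an algorithm satisfies*
$$\mathbb E[\mathcal R(T)]\le\rho\,\max\{H,\sqrt{KT}\}$$
*for every preference matrix with a Condorcet winner. Then*
$$\rho\ge\frac{\min\{K-1,\ \kappa^{1/3}\}}{1000}.$$

The proof is in Appendix A.1. The cube root arises as follows. Suppose that the hub beats every leaf by $\Delta$. The guarantee allows about $\rho\kappa/\Delta^2$ plays per leaf, so gaps between leaves below $\Delta/\sqrt{\rho\kappa}$ stay invisible. Now let one leaf beat the hub by $\Delta$ and the other leaves by this invisible amount. For large $K$, the benchmark drops to about $K\sqrt{\rho\kappa}/\Delta$. The player must still search the slow pairs, which costs $K\kappa/\Delta$. Hence $\rho\sqrt{\rho\kappa}\gtrsim\kappa$.

**Remark 1.** The horizon may be polynomial in $K$ and $\kappa$, so powers of $\log T$ cannot absorb the factor. The proof allows the player to distinguish losses from pending duels. It also applies if the guarantee is required only for totally ordered preferences, since the ties in the construction can be broken by arbitrarily small amounts.

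### 3.2 Worst-Case Regret

Call $B\in[1,\infty)^K$ *achievable* if a single algorithm has $\mathbb E[\mathcal R(T)]\le B_c$ for every $c$ and every preference matrix with winner $c$. Applying a star construction at every arm and every time scale gives the following constraint.

**Lemma 2.** *Let $B$ be achievable. For every arm $j$, every $\beta\ge1$ and every integer $t$ with $64(\beta\vee B_j)\le t\le T$,*
$$\sum_{i\ne j:\ B_i\le\beta}\frac1{\tau_{ij}(t)}\le\frac{1728\,\beta B_j}{t}.$$

One matrix collects these constraints. Put $P_{ii}=0$ and
$$P_{ij}=\frac1{B_iB_j}\max\Big\{\frac{t}{\tau_{ij}(t)}:\ t\in\mathbb N,\ 256(B_i\vee B_j)\le t\le T\Big\},\qquad \Lambda(B)=\max_j\sum_iP_{ij},\tag{1}$$
where $\max\emptyset=0$ and $t/0=\infty$.

**Theorem 3.** *For every delay profile, each achievable $B$ satisfies $\Lambda(B)\le7000\,\ell^2$. Consequently $\Lambda(84\ell B)\le1$.*

Both statements are proved in Appendix A.2. The next section proves the converse: if $\Lambda(B)\le1$, then $C\ell^4B$ is achievable.

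## 4 Algorithm: Prescribed Worst-Case Regret

### 4.1 Parameter Estimation

A *precision* is a number $\epsilon\in\{\frac12,\frac14,\dots\}$. For $j\neq c$, let $\epsilon_j$ be the precision with $\epsilon_j\le\Delta_j<2\epsilon_j$.

A *test* of the pair $\{i,j\}$ with precision $\epsilon$ and window $t$ sets $q=\lceil4\ell/\epsilon^2\rceil$ and plays the pair
$$\Big\lceil \frac{4q}{\tau_{ij}(t)}\Big\rceil\le\frac{21\ell}{\tau_{ij}(t)\,\epsilon^2}\tag{2}$$
times. Each duel uses a uniformly random order, a standard way to cancel position bias (Radlinski and Joachims, 2006).

Take the first $q$ of these duels, in order of play, that convert with delay at most $t$. Let $\hat\mu$ be the fraction of them in which $i$ was first. The test names $i$ the winner if $\hat\mu\ge\frac{1+\epsilon}2$, and names $j$ if $\hat\mu\le\frac{1-\epsilon}2$. Otherwise, or if fewer than $q$ duels convert, it names nobody.

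The test is *accurate* if at least $q$ duels convert and $|\hat\mu-\mu_{ij}|<\epsilon/2$. An accurate test of $\{c,j\}$ never names $j$, and it names $c$ whenever $\epsilon\le\Delta_j$.

**Proposition 4.** *A test is accurate with probability at least $1-T^{-2}$. This remains true if it is run with a lower bound in place of $\tau_{ij}(t)$.*

*Proof.* Each duel converts in time with $i$ first with probability $\tau_{ij}(t)\mu_{ij}/2$, and with $j$ first with probability $\tau_{ij}(t)\mu_{ji}/2$. The number of conversions is thus binomial with mean at least $2q$. By the Chernoff bound it is below $q$ with probability at most $e^{-q/4}\le e^{-2\ell}$. Given which duels convert, the indicators that $i$ was first are independent $\mathrm{Bernoulli}(\mu_{ij})$ variables. Hoeffding's inequality bounds the remaining failure probability by $2e^{-q\epsilon^2/2}\le2e^{-2\ell}$. Finally, $3e^{-2\ell}\le T^{-2}$. ∎

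### 4.2 Algorithm

Both of our algorithms use the elimination procedure below. Each arm has a wealth $x_i$, and an arm that eliminates another inherits part of its weight. Heavier arms are tested more often. Favoring past winners is a familiar idea (see Chen and Frazier, 2017). Here we also spread weight along a matrix $Q$, as in personalized PageRank, so that an arm which is often played against heavy arms has a comparable weight of its own.

---

**Algorithm 1: Inheritance run**

**Input:** an arm set, a number $L$ of *ticks*, positive initial wealth $x$, a symmetric nonnegative matrix $Q$ with row sums at most $1$, fixed integer windows $t_{ij,\epsilon}$, and rules for steps 1–3.

All arms start as survivors. At every moment, the *weight* vector over all input arms is $w=\sum_{k\ge0}(Q/2)^kx$.

For $s=1,\dots,L$:

1. **Grant.** Possibly increase some coordinates of $x$, by a rule depending only on $x$ and the survivors.
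2. **Start.** For each pair of survivors and each precision, start a test with window $t_{ij,\epsilon}$, independently with a probability $\pi_{ij,\epsilon}$ determined by $w$. Play all of its duels now.
3. **Fill.** Play one arm against itself and ignore the feedback.
4. **Read.** Go through the pairs and precisions in a fixed order. For each, read the test started at tick $s-t_{ij,\epsilon}$, if there is one. If both arms survive and the test names a winner, say $i$, remove $j$ and add $w_j/4$ to $x_i$.

---

Each tick lasts at least one time step, so a test's window has elapsed when it is read. Tests still unread after tick $L$ are discarded. Play stops at time $T$. We write $S_s$ and $w(s)$ for the survivors and the weights at step 2 of tick $s$.

**Frontier-DB-Delay** takes a vector $B$ with $\Lambda(B)<\infty$. It caps each $B_i$ at $T$ and then rounds it up to a power of two. Neither operation increases any $P_{ij}$. Let $\Lambda=1\vee\Lambda(B)$, let $\beta_s=\min_{j\in S_s}B_j$, and let $U_s$ be the set of survivors attaining this minimum. The algorithm makes one run on all arms, with $L=T$, $Q=P/\Lambda$, initial wealth $x_i=1/(8K)$, and
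$$t_{ij,\epsilon}=\frac{256(B_i\vee B_j)}{\epsilon},\qquad \pi_{ij,\epsilon}=\frac{\epsilon\,(w_i+w_j)}{B_iB_j}\,\mathbb I(t_{ij,\epsilon}\le T).$$
The grant replaces $x_j$ by $x_j\vee\frac{\beta_s}{16\ell|U_s|}$ for each $j\in U_s$. The filler arm is uniform on $U_s$.

### 4.3 Regret Analysis

We analyze the *corrected process*, in which every inaccurate test uses $\hat\mu=\mu_{ij}$ and runs are completed even beyond time $T$. At most $T$ tests start within the horizon, each with fresh data. By Proposition 4, the real and corrected processes agree up to time $T$ with probability at least $1-1/T$. Their expected regrets at time $T$ therefore differ by at most $1$. In the corrected process, $c$ is never removed.

The first lemma bounds the total weight.

**Lemma 5.** *During a run, every weight is nondecreasing, $w\ge x$ and $Qw\le2w$. Moreover $\|w\|_1\le4G$, where $G$ is the total initial wealth plus all grants so far.*

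The second lemma charges regret to the growth of the winner's weight. For $j\in S_s\setminus\{c\}$, write $t_j=t_{cj,\epsilon_j}$, and let $\pi_j(s)$ be the value of $\pi_{cj,\epsilon_j}$ at tick $s$. Consider the moment at which this test is due to be read, whether or not it was started. Call $(s,j)$ *timely* if $s+t_j\le L$ and, just before that moment, $j$ survives and $w_c\le2w_c(s)$. Otherwise call $(s,j)$ *late*.

**Lemma 6.** *Suppose that $w_c$ grows by at most a deterministic factor $W$ during the run. Then*
$$\mathbb E\sum_{(s,j)\ \mathrm{timely}}\pi_j(s)\,\frac{w_j(s)}{w_c(s)+w_j(s)}\le8\ln W.$$
*There is also a random set $Z$ of at most $2+\log_2W$ ticks with the following property. For every late $(s,j)$, the interval $[s,s+t_j]$ contains an element of $Z$ or the tick at which $j$ is removed.*

These lemmas give the converse of Theorem 3.

**Theorem 7.** *For every delay profile and every $B\in[1,\infty)^K$ with $\Lambda(B)<\infty$, Frontier-DB-Delay satisfies*
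$$\mathbb E[\mathcal R(T)]\le C\ell^4\,(1\vee\Lambda(B))\,B_c.$$

**Corollary 8.** *Let $R^*$ be the minimax regret for a given delay profile, and let*
$$\Phi=\max_j\ \max_{t\in\{1,\dots,T\}}\ \min\Big\{t,\ \Big(t\sum_{i\ne j}\frac1{\tau_{ij}(t)}\Big)^{1/2}\Big\}.$$
*Then $\Phi/64\le1\vee R^*\le C\ell^5\Phi$.*

The proofs are in Appendix B. For a common delay distribution, $\Phi\le M+\sqrt{KT/\tau(M)}$. So the lower bound in Remark 2 of Yi et al. is tight up to logarithms and an additive $M$.

**Remark 2.** For deterministic delays $d_{ij}\le T$, the frontier consists, up to logarithms, of Lattimore's condition and the covering condition $B_i\vee B_j\gtrsim d_{ij}$. The cost of a slow pair can thus be assigned to either of its two arms.

## 5 Algorithm: Gap-Dependent Regret

### 5.1 Algorithm

Fix a window $M$, and set
$$a=\min_{i\ne j}a_{ij},\qquad g_{ij}=(a_{ij}/a)^{1/3},\qquad \bar g=\kappa^{1/3},$$
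so that $1\le g_{ij}\le\bar g$. If $\bar g>K$, we use the round-robin method of Appendix C.2. Otherwise we use Algorithm 2.

---

**Algorithm 2: Gap-DB-Delay**

Start with $S=\{1,\dots,K\}$. For $\gamma=1,\frac12,\frac14,\dots$, perform the following *epoch*.

1. If $S$ has one arm, play it against itself until time $T$.
2. Otherwise put $n=|S|-1$ and $h_i=\frac1n\sum_{j\in S\setminus\{i\}}g_{ij}$.
3. Run Algorithm 1 on $S$, with no grants and all windows equal to $M$. The filler is uniform on the whole of $S$, including arms removed during the run. Use $Q_{ii}=0$ and
$$L=\Big\lceil\frac{an}{\gamma^2}\Big\rceil,\qquad x_i=\frac1{4|S|},\qquad Q_{ij}=\frac{g_{ij}}{n(h_i\vee h_j)},$$
$$\pi_{ij,\epsilon}=\frac{\epsilon}{\gamma L}\left[\frac{w_i+w_j}{\bar g\,h_ih_j}\,\mathbb I\big(\epsilon\ge\gamma\bar g(h_i\vee h_j)\big)+\frac1{g_{ij}}\Big(\frac{w_i}{h_i}+\frac{w_j}{h_j}\Big)\mathbb I\big(\epsilon\ge\gamma g_{ij}^2\big)\right].\tag{3}$$
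4. Replace $S$ by the set of survivors.

---

The first term in (3) lets every survivor challenge a heavy arm before that arm is played too often. The second term removes arms with large gaps. If many arms remain after it has acted, their gaps are small, and $H$ is large enough to pay for the next epoch.

### 5.2 Regret Analysis

For an epoch with $|S|\ge2$, define
$$y=\frac a\gamma\sum_{j\in S\setminus\{c\}}g_{cj},\qquad v=\frac a{\gamma^2}\sum_{j\in S\setminus\{c\}}\frac{\Delta_j}{g_{cj}}.$$
Put $y=v=0$ once $S=\{c\}$. Since $a_{cj}=ag_{cj}^3$, the Cauchy–Schwarz inequality gives
$$y^2\le vH.\tag{4}$$

**Lemma 9.** *Conditionally on the start of an epoch, its expected regret is at most $C\ell^2(\bar gy+M)+C\ell\bar gv$. The value $v'$ of $v$ in the next epoch satisfies $\mathbb E[v']\le C\ell(y+M)$.*

Combining this recursion with (4) yields the following bound. The proofs are in Appendix C.

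**Theorem 10.** *For every delay profile and every window $M$ with all $\tau_{ij}(M)>0$, the algorithm of Section 5.1 satisfies*
$$\mathbb E[\mathcal R(T)]\le C\ell^4\,\min\{K,\kappa^{1/3}\}\,(H+M).$$

For $M\le\sqrt{KT}$ we have $H+M\le2\max\{H,\sqrt{KT}\}$. So for $T\ge K^2\kappa$, Theorem 1 shows that the factor $\min\{K,\kappa^{1/3}\}$ is optimal up to logarithms.

**Remark 3.** By Proposition 4, Theorems 7 and 10 hold with known lower bounds in place of the $\tau_{ij}$. Suppose, for example, that all mean delays are known to be at most $d$. Markov's inequality allows $M=\lceil2d\rceil$ and $a_{ij}=2$, which gives regret $O(\ell^4(\sum_{j\ne c}1/\Delta_j+d))$. This removes the factors $K$ and $K^2$ from the bound for MRR-DB-Delay, at the cost of more logarithms. The loss in Theorem 1 appears only when one also asks to benefit from the pairs that respond more often.

## 6 Discussion

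Pair-dependent delays make finding a Condorcet winner polynomially more expensive than checking one. Up to logarithms, the worst-case factor is $\min\{K,\kappa^{1/3}\}$, and the attainable worst-case regrets are described by the row sums of (1).

We have not optimized the logarithms. For a fixed instance and $T\to\infty$, a bound with a single $\log T$ is eventually smaller than Theorem 10. Theorems 3 and 7 match for every delay profile, whereas Theorems 1 and 10 match over the worst profile with a given $\kappa$. The best gap-dependent factor for each individual profile remains open. Our hard instances violate strong stochastic transitivity, and we do not know whether that assumption removes the loss.

## Appendix A. Lower Bounds on the Regret

Fix $t\le T$. Immediately after each duel, reveal $\min\{D_s,t+1\}$, and also reveal $X_s$ if $D_s\le t$. This determines all feedback in the first $t$ steps. Any algorithm can therefore be viewed as playing an ordinary bandit whose actions are pairs.

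Let $\mu,\mu'$ have entries in $[\frac14,\frac34]$, and let $\mathrm{kl}$ denote the Bernoulli divergence. One play of $\{i,j\}$, in either order, has divergence $\tau_{ij}(t)\,\mathrm{kl}(\mu_{ij},\mu'_{ij})$. Let $\sigma\le t$ be a stopping time, let $E$ be an event determined at time $\sigma$, and let $N_{ij}$ count the plays of $\{i,j\}$ up to $\sigma$. The divergence decomposition (Kaufmann et al., 2016, Lemma 1) and Pinsker's inequality give
$$2\big(\mathbb P_\mu(E)-\mathbb P_{\mu'}(E)\big)^2\le\sum_{i<j}\mathbb E_\mu[N_{ij}]\;\tau_{ij}(t)\,\mathrm{kl}(\mu_{ij},\mu'_{ij}).\tag{5}$$
For $0\le u\le\frac14$ we use $\mathrm{kl}(\frac12+u,\frac12-u)\le9u^2$ and $\mathrm{kl}(\frac12,\frac12+u)\le3u^2$.

### A.1 Proof of Theorem 1

Put $k=K-1$, and suppose that $\rho<\min\{k,\kappa^{1/3}\}/1000$. Define
$$\Delta=4\sqrt{\frac{\rho k\kappa}T},\qquad \zeta=\frac{\Delta}{10\sqrt{\rho\kappa}}=\frac25\sqrt{\frac kT},\qquad J_0=\frac{k\kappa}{160\Delta^2}=\frac{T}{2560\rho}.$$
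Since $T\ge K^2\kappa$, we have $\zeta\le\Delta\le4/\sqrt{1000}<\frac14$. Since $J_0\ge9$, we have $\lceil J_0\rceil\le k\kappa/(144\Delta^2)$.

In instance $0$, the hub beats each leaf with probability $\frac12+\Delta$, and the leaves are tied. For each leaf $i$, instance $i$ changes only the pairs containing $i$. Arm $i$ beats the hub with probability $\frac12+\Delta$ and each other leaf with probability $\frac12+\zeta$.

Let $J$ be the number of steps that involve the hub, and let $E=\{J\ge J_0\}$. Let $\sigma$ be the time of the $\lceil J_0\rceil$-th such step, or $T$ if there is none.

*Instance $0$.* Here $H=k\kappa/\Delta=\frac14\sqrt{k\kappa T/\rho}\ge\sqrt{KT}$, because $\kappa\ge32\rho$. The expected regret is therefore at most $\rho k\kappa/\Delta=\Delta T/16$. Each step without the hub costs $\Delta$, so $\mathbb E_0[T-J]\le T/16$. Markov's inequality gives
$$\mathbb P_0(E)\ge\mathbb P_0(J\ge T/2)\ge\tfrac78.$$

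*Change of measure.* Up to time $\sigma$ there are at most $\lceil J_0\rceil$ duels between the hub and a leaf, and each contributes to the divergence from one instance $i$. Each duel between distinct leaves contributes to two. The average over $i$ of the right side of (5), with $t=T$, is thus at most
$$\frac1k\Big(\frac{9\Delta^2\lceil J_0\rceil}{\kappa}+3\zeta^2\cdot\frac{2T}{16}\Big)\le\frac1{16}+\frac3{50}<\frac18.$$
Hence some leaf $i$ has $\mathbb P_i(E)\ge\frac58$.

*Instance $i$.* Each step with the hub costs at least $\Delta/2$, so
$$\mathbb E_i[\mathcal R(T)]\ge\frac58\cdot J_0\cdot\frac\Delta2=\frac{k\kappa}{512\Delta}.$$
On the other hand, $H\le\kappa/\Delta+k/\zeta$, and $k/\zeta=\frac52\sqrt{kT}\ge\sqrt{KT}$. The assumed guarantee gives
$$\mathbb E_i[\mathcal R(T)]\le\frac{\rho\kappa+10k\rho^{3/2}\sqrt\kappa}{\Delta}<\frac{k\kappa}\Delta\Big(\frac1{1000}+\frac{10}{1000^{3/2}}\Big)<\frac{k\kappa}{512\Delta}.$$
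This is a contradiction. ∎

### A.2 Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Let $\epsilon=16(\beta\vee B_j)/t\le\frac14$. In instance $0$, arm $j$ beats every other arm with probability $\frac12+\epsilon$, and all other pairs are tied. For $i\ne j$ with $B_i\le\beta$, instance $i$ reverses the single pair $\{i,j\}$.

Let $J$ count the steps up to $t$ that involve $j$. Put $J_0=8\beta/\epsilon\le t/2$ and $E=\{J\ge J_0\}$. Let $\sigma$ be the time of the $\lceil J_0\rceil$-th such step, or $t$ if there is none.

In instance $0$ we have $\epsilon\,\mathbb E_0[t-J]\le B_j$, so $\mathbb P_0(E)\ge1-2B_j/(\epsilon t)\ge\frac78$.

Instance $i$ is a limit of instances with Condorcet winner $i$, obtained by breaking its ties in its favor. In each of them a step involving $j$ costs at least $\epsilon/2$. Since $\mathbb E[J]$ is continuous in $\mu$, we get $\mathbb E_i[J]\le2\beta/\epsilon$, and hence $\mathbb P_i(E)\le\frac14$.

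Now (5) gives $9\epsilon^2\tau_{ij}(t)\,\mathbb E_0[N_{ij}]\ge\frac34$, so
$$1/\tau_{ij}(t)\le12\epsilon^2\,\mathbb E_0[N_{ij}].$$
The stopping rule gives $\sum_{i\ne j}N_{ij}\le\lceil J_0\rceil\le9\beta/\epsilon$. The regret bound in instance $0$ gives $\sum_{i\ne j}\mathbb E_0[N_{ij}]\le2B_j/\epsilon$. The sum in the lemma is therefore at most $108\,\epsilon\min\{\beta,B_j\}=1728\beta B_j/t$. ∎

*Proof of Theorem 3.* Fix $j$. For each $i$ with $P_{ij}>0$, let $t$ attain the maximum in (1). Choose powers of two $t'\in(t/2,t]$ and $\beta\in[B_i,2B_i)$. Then $64(\beta\vee B_j)\le t'$ and
$$P_{ij}\le\frac{4t'}{\tau_{ij}(t')\,\beta B_j}.$$
By Lemma 2, the arms that share a value of $(t',\beta)$ contribute at most $4\cdot1728<7000$ to the row sum. There are at most $\ell^2$ such values. The last claim follows because $\Lambda(\theta B)\le\Lambda(B)/\theta^2$ for $\theta\ge1$. ∎

## Appendix B. Regret Analysis of Frontier-DB-Delay

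### B.1 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Wealth never decreases, even for removed arms, so neither does weight. The identity $w=x+Qw/2$ gives $w\ge x$ and $Qw\le2w$. The column sums of $Q$ are at most $1$, so it also gives $\|w\|_1\le2\|x\|_1$.

Each arm is removed at most once, and the amount then inherited is at most a quarter of its present weight. Hence $\|x\|_1\le G+\|w\|_1/4$, and $\|w\|_1\le4G$ follows. ∎

*Proof of Lemma 6.* For each tick, pair and precision, draw in advance an independent uniform variable on $[0,1]$ and independent data for the test. The test starts if both arms survive and the uniform variable is below the starting probability.

Fix $(s,j)$. Let $\xi_{s,j}$ indicate that the test of $\{c,j\}$ with precision $\epsilon_j$ starts at tick $s$, and put $r_{s,j}=w_j(s)/(w_c(s)+w_j(s))$. The schedule is measured in ticks, so this test has no effect on wealth or survivors until it is read. Its uniform variable is therefore independent of $w(s)$, $\pi_j(s)$ and the event that $j\in S_s$ and $(s,j)$ is timely, taken jointly. Thus
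$$\mathbb E\sum_{\rm timely}\pi_j(s)\,r_{s,j}=\mathbb E\sum_{\rm timely}\xi_{s,j}\,r_{s,j}.$$

If $(s,j)$ is timely and $\xi_{s,j}=1$, the test removes $j$. It raises $w_c$ by at least $w_j(s)/4$, from a value at most $2w_c(s)$. So $\ln w_c$ increases by at least
$$\ln\Big(1+\frac{w_j(s)}{8w_c(s)}\Big)\ge\frac{w_j(s)}{8w_c(s)+w_j(s)}\ge\frac{r_{s,j}}8.$$
These increases occur at distinct moments, and their sum is at most $\ln W$. This proves the inequality.

Let $Z$ consist of tick $L$ and the ticks during which $\lfloor\log_2w_c\rfloor$ increases. Then $|Z|\le2+\log_2W$. If $(s,j)$ is late, then within $[s,s+t_j]$ the run ends, or $j$ is removed, or $w_c$ more than doubles. This proves the second claim. ∎

### B.2 Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* We work with the capped and rounded vector, so each $B_i$ is a power of two in $[1,2T]$.

**Total weight.** The grants received by an arm total at most the largest threshold applied to it. Order the arms with a given value $B_j=\beta$ from last removed to first removed, putting those never removed first. Whenever the $k$-th of them lies in $U_s$, we have $|U_s|\ge k$. Together they receive at most $\frac{\beta}{16\ell}\sum_{k\le K}\frac1k\le\beta/16$.

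Up to tick $s$, only values $\beta\le\beta_s$ have received grants. So $G\le\frac18+\frac{\beta_s}8\le\frac{\beta_s}4$. By Lemma 5, throughout tick $s$,
$$\|w\|_1\le\beta_s\le B_c.\tag{6}$$
In particular $\pi_{ij,\epsilon}\le1$, and Lemma 6 applies with $W=16KT$.

**Regret of one tick.** If $t=t_{ij,\epsilon}\le T$, then (1) gives $1/\tau_{ij}(t)\le P_{ij}B_iB_j/t$. By (2), the expected number of duels of $\{i,j\}$ at this precision is at most
$$\frac{\epsilon(w_i+w_j)}{B_iB_j}\cdot\frac{21\ell}{\epsilon^2}\cdot\frac{P_{ij}B_iB_j\,\epsilon}{256(B_i\vee B_j)}\le\frac{\ell P_{ij}(w_i+w_j)}{12B_j}.$$
At most $\ell$ precisions are in use. Lemma 5 gives $\sum_iP_{ij}(w_i+w_j)\le3\Lambda w_j$. An arm $j\in U_s$ is the filler with probability $1/|U_s|\le16\ell w_j/B_j$. The conditional expected regret of tick $s$ is therefore at most
$$17\ell^2\Lambda\sum_{j\in S_s\setminus\{c\}}f_j(s),\qquad\text{where } f_j(s)=\frac{w_j(s)\Delta_j}{B_j}.$$
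The $T$ ticks cover the horizon, so it remains to show that $\mathbb E\sum_{s,j}f_j(s)\le C\ell^2B_c$.

**Timely pairs.** Here $t_j\le T$, so $f_j(s)\le2B_c\,\pi_j(s)\,r_{s,j}$. By Lemma 6 these pairs contribute at most $C\ell B_c$ in expectation.

**Late pairs.** From $\Delta_j<2\epsilon_j=512(B_c\vee B_j)/t_j$ and (6),
$$t_jf_j(s)\le512\,w_j(s)\Big(1+\frac{B_c}{B_j}\Big),\qquad\sum_{j\in S_s\setminus\{c\}}t_jf_j(s)\le1024B_c.\tag{7}$$
Fix $z\in Z$. A pair with $z\in[s,s+t_j]$ has $t_j\ge1\vee(z-s)$. By (7), such pairs contribute at most
$$\sum_{s\le z}\frac{1024B_c}{1\vee(z-s)}\le C\ell B_c.$$
Summing over $Z$ gives $C\ell^2B_c$.

Next suppose that $j$ is removed at tick $e_j$. At most $2t_j$ ticks $s$ have $e_j\in[s,s+t_j]$. By (7) they contribute at most $1024\,w_j(e_j)(1+B_c/B_j)$. Group the removed arms by the value $B_j=\beta$. Applying (6) at the last removal tick of a group gives $\sum_jw_j(e_j)\le\min\{\beta,B_c\}$ for that group. Each group thus contributes at most $2048B_c$, and there are at most $\ell$ groups.

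By Lemma 6, these two cases cover all late pairs. ∎

*Proof of Corollary 8.* Any constant vector with value $b>1\vee R^*$ is achievable. By Lemma 2, for every $j$ and $t$, either $t<64b$ or $t\sum_{i\ne j}1/\tau_{ij}(t)\le1728b^2$. Hence $\Phi\le64b$.

Conversely, take $B_i=\Phi\ge1$ for all $i$. Every integer $t\in(\Phi,T]$ satisfies $t\sum_{i\ne j}1/\tau_{ij}(t)\le\Phi^2$. Rounding each maximizer in (1) down to a power of two gives $\Lambda(B)\le2\ell$. Theorem 7 completes the proof. ∎

## Appendix C. Regret Analysis of Gap-DB-Delay

### C.1 Proof of Lemma 9

All expectations are conditional on the start of the epoch. By Lemma 5, $\|w\|_1\le1$ and $w_i\ge1/(4|S|)\ge1/(8n)$. So Lemma 6 applies with $W=4K$. The bracket in (3) is at most $2$ and $\gamma L\ge1$, so (3) is a probability. We also have
$$\frac{an}{\gamma^2}\le L\le\frac{2an}{\gamma^2},\qquad \gamma Lh_c\le2y.$$

**Regret of one tick.** The sum of $1/\epsilon$ over precisions $\epsilon\ge\epsilon_0$ is at most $2/\epsilon_0$. Use this with (2), $a_{ij}=ag_{ij}^3$, $g_{ij}\le\bar g$ and $h_i\ge1$. The expected number of duels of $\{i,j\}$ in one tick is then at most
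$$42\ell\Big[\frac{Q_{ij}(w_i+w_j)}{h_j}+\frac1n\Big(\frac{w_i}{h_i}+\frac{w_j}{h_j}\Big)\Big].$$
By Lemma 5, the sum of this over $i\ne j$ is at most $42\ell(4w_j/h_j+1/n)$. Each arm of $S$ is the filler with probability at most $1/n$. Moreover $\frac Ln\sum_{j\in S}\Delta_j\le2\bar gv$.

Define
$$F_1=\sum_{s\le L}\ \sum_{j\in S_s\setminus\{c\}}\frac{w_j(s)\Delta_j}{h_j},\qquad F_2=\sum_{s\le L}\ \sum_{j\in S_s\setminus\{c\}}\frac{\Delta_j}{n\,g_{cj}}.$$
The bounds above show that the expected regret of the epoch is at most $84\ell\,\mathbb E[F_1]+44\ell\bar gv$. An arm that survives the epoch appears in all $L$ ticks, so $v'\le4F_2$. It suffices to prove
$$\mathbb E[F_1]\le C\ell(\bar gy+M),\qquad\mathbb E[F_2]\le C\ell(y+M).$$

**Late pairs.** By Lemma 6, each $j$ belongs to at most $(|Z|+1)(M+1)\le C\ell M$ late pairs. Each of its terms in $F_1$ is at most its final weight, and each of its terms in $F_2$ is at most $1/n$. Both bounds sum over $j$ to at most $1$. Late pairs thus contribute at most $C\ell M$ to each sum.

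**Timely pairs in $F_1$.** If $\epsilon_j<\gamma\bar g(h_c\vee h_j)$, then $\Delta_j/h_j\le2\gamma\bar gh_c$. Such arms contribute at most $2\gamma\bar gh_cL\le4\bar gy$ in total. For the other arms, the first term of (3) gives
$$\frac{w_j(s)\Delta_j}{h_j}\le2\gamma L\bar gh_c\,\pi_j(s)\,r_{s,j}\le4\bar gy\,\pi_j(s)\,r_{s,j}.$$
By Lemma 6, their expected contribution is at most $C\ell\bar gy$.

**Timely pairs in $F_2$.** If $\epsilon_j<\gamma g_{cj}^2$, then $\Delta_j/g_{cj}\le2\gamma g_{cj}$. Such arms contribute at most $2\gamma h_cL\le4y$ in total. For the other arms, note that $w_cw_j/(w_c+w_j)\ge1/(16n)$. The second term of (3) then gives
$$\pi_j(s)\,r_{s,j}\ge\frac{\epsilon_j}{\gamma Lh_c\,g_{cj}}\cdot\frac1{16n}\ge\frac1{64y}\cdot\frac{\Delta_j}{n\,g_{cj}}.$$
By Lemma 6, their expected contribution is at most $C\ell y$. ∎

### C.2 Proof of Theorem 10

**The case $\kappa^{1/3}\le K$.** Let $y_k$ and $v_k$ belong to the epoch with $\gamma=2^{-k}$. By Lemma 9, (4) and Jensen's inequality,
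$$\mathbb E[v_{k+1}]\le C\ell\Big(\sqrt{H\,\mathbb E[v_k]}+M\Big)\le\tfrac12\mathbb E[v_k]+\tfrac12C^2\ell^2H+C\ell M.$$
Also $v_0\le a(K-1)\le H$. By induction, $\mathbb E[v_k]\le C\ell^2(H+M)$ for all $k$, and (4) then gives $\mathbb E[y_k]\le C\ell(H+M)$.

By Lemma 9, every epoch has expected regret at most $C\ell^3\bar g(H+M)$. Epoch $k$ lasts at least $4^k$ steps, so the first $\lfloor\ell\rfloor$ epochs cover the horizon. The total is at most $C\ell^4\kappa^{1/3}(H+M)$.

**The case $\kappa^{1/3}>K$.** We use round-robin elimination, as in Saha and Gaillard (2022) and Yi et al. (2024), with the tests ordered by cost. In stage $r=1,2,\dots$, play every test between survivors for which $a_{ij}/\epsilon^2\in(2^{r-1},2^r]$, with window $M$. If there is such a test, play arbitrarily for $M$ steps and then read the tests, removing the loser of each test whose two arms still survive. Once one arm remains, play it against itself.

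A pair has at most one test per stage, of length at most $21\ell\,2^r$. In the corrected process, arm $j$ is removed by the end of the stage containing $a_{cj}/\epsilon_j^2$. It therefore takes part in at most $C\ell Ka_{cj}/\Delta_j^2$ test duels, and all tests together cost at most $C\ell KH$.

A nonempty stage $r$ lasts more than $2^{r-1}$ steps. So at most $\ell+1$ waiting periods occur within the horizon, and they cost at most $C\ell M$. The regret is at most $C\ell(KH+M)$. ∎
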